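\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the strong Goodhart's law, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimizing a proxy can destroy its value as a proxy, a warning known as {\it Goodhart's law}. El-Mhamdi and Hoang made it quantitative by computing the correlation between a goal and a noisy measure of it, among the candidates of highest measure. Their main theorem gives the asymptotics of this correlation when the goal and the noise follow power laws.

We prove that theorem from one exact covariance identity and one application of dominated convergence, with no second-order expansion. The argument also corrects the statement. The rates stand, but two constants change, and the correlation is positive rather than negative when the exponent of the goal exceeds that of the noise by less than one. We treat the boundary exponents as well, and give short proofs of the five other theorems of their paper.
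\end{abstract}

\section{Introduction}

A score that is being optimized tends to stop reflecting what it was designed to reflect. This is {\it Goodhart's law} \cite{goodhart,strathern}. El-Mhamdi and Hoang \cite{EH} studied it in a model where a measure $M=G+\xi$ is the sum of a goal $G$ and a discrepancy $\xi$, and where only the top fraction $\alpha$ of the values of $M$ is kept. Their central finding is a \emph{strong Goodhart's law}: a power law discrepancy whose tail is heavy enough, compared with that of the goal, makes $M$ and $G$ negatively correlated after selection. The precise form of this comparison is their Theorem~5, which we regard as their main theorem. Their Theorems~3 and~4 are its counterparts for a bounded goal.

The difficulty in the proof is a cancellation. Let $m$ be the selection threshold. When the goal has a much thinner tail than the discrepancy, the conditional covariance of $G$ and $\xi$ is a bounded difference of two terms of order $m$. The proof in \cite{EH} therefore expands convolution integrals to second order, and follows five conditional moments through six ranges of the exponents.

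We perform this cancellation exactly, before making any approximation. After selection, the conditional mean of $M$ given $G$ is a piecewise linear function of $G$ with a single kink. The covariance of $G$ and $M$ is thus a negative multiple of the variance of $G$, plus an explicit contribution of the kink. Leading-order estimates of two moments of $G$, and of the tail of $M$, then finish the proof.

Theorem~5 of \cite{EH} is not correct exactly as printed. We prove the corrected statement, with the same hypotheses and the same rates, and list the differences in Section~\ref{sec:power}. We also reprove the other five theorems, each in a few lines. Altogether we use two lemmas, where the appendices of \cite{EH} have some thirty, and we rely on no result of \cite{EH}.

\subsection*{Related works}

{\bf Goodhart's law.} The model and the six theorems come from \cite{EH}, which contains the only earlier proof of the main theorem that we know of. Our starting point is also there. Section~3.3 of \cite{EH} notes, as an intuition for the bounded case, that the conditional mean of $M$ is a decreasing affine function of $G$. The proofs in \cite{EH} do not use this remark. Our contribution is to extend it to unbounded goals and to base the proof on it.

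Kwa, Thomas and Garriga-Alonso \cite{KTG} study the conditional mean of the goal rather than the correlation. They show that it returns to $\E[G]$ for subexponential discrepancies, under a tail condition which, for power laws, asks for a gap larger than one between the exponents. Majka and El-Mhamdi \cite{ME} allow $G$ and $\xi$ to be dependent, and extend the normal case by means of Gaussian tail expansions. Maier, Maier and David \cite{MMD} discuss consequences for general-purpose AI.

{\bf Heavy tails.} We use two classical facts, and prove both. A power law conditioned to exceed a threshold is a rescaled copy of itself; see \cite{BdH} for the general theory. A convolution of power law densities is asymptotic to their sum. This is a special case of Theorem~1.1 of Bingham, Goldie and Omey \cite{BGO}, and we split the integral at its midpoint as they do. The same split appears in \cite{EH}.

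{\bf Selection and bad proxies.} Our treatment of the normal case is the standard computation of a correlation under range restriction, which goes back to Pearson \cite{pearson}. Our worst-case example keeps the exponential goal and the balancing atom of \cite{EH}, but replaces their power laws by a second atom. The idea of giving the best scores to rare and very bad candidates also underlies the spike construction of Cross, Cymbalista, Harwood and Faustino \cite[Theorem~5.1]{CCHF}.

\subsection*{Structure of the paper}

Section~\ref{sec:model} fixes the notation and presents the key identity. Section~\ref{sec:results} states the results, with the theorems numbered as in \cite{EH}. Section~\ref{sec:remarks} gathers some remarks, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix. The main theorem needs only Appendices~\ref{app:general} and~\ref{app:main}.

\section{Model}
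\label{sec:model}

The goal $G$ and the discrepancy $\xi$ are real random variables with densities $p^G$ and $p^\xi$, and with finite variances $\sigma^2$ and $\sigma_\xi^2$. They are independent, except in Section~\ref{sec:worst}. The measure is $M=G+\xi$, and the noise-to-signal ratio is $\varepsilon=\sigma_\xi/\sigma$.

For $\theta>1$, let $Z_\theta$ denote a power law variable with density $(\theta-1)z^{-\theta}$ on $[1,\infty)$, so that $\Prob[Z_\theta\geq z]=z^{1-\theta}$ for $z\geq1$. For $\theta>3$, its variance is $s_\theta^2=\frac{\theta-1}{(\theta-2)^2(\theta-3)}$, and
\begin{equation}
\label{eq:moments}
\E[Z_\theta-1]=\frac{1}{\theta-2},\qquad
\E[Z_\theta(Z_\theta-1)]=(\theta-2)s_\theta^2,\qquad
\E[Z_\theta^2]=(\theta-2)^2s_\theta^2.
\end{equation}
A \emph{power law discrepancy of parameters $(\beta,\eta)$} is one distributed as $\eta Z_\beta$, with $\beta>3$ and $\eta>0$. In that case $\eta s_\beta=\varepsilon\sigma$.

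\subsection{Selecting on the measure}

For $\alpha\in(0,1)$, the threshold $m=m_\alpha$ is defined by $\Prob[M\geq m]=\alpha$. A subscript $\alpha$ means conditioning on $M\geq m$. The quantity of interest is
\[
\rho_\alpha=\frac{\Cov_\alpha(G,M)}{\sqrt{\Var_\alpha(G)\Var_\alpha(M)}}.
\]
In all our settings $M$ is unbounded above, so for fixed distributions $m\to\infty$ as $\alpha\to0$. We write $u\sim v$ when $u/v\to1$, and $x_+=\max(x,0)$.

\subsection{Key identity}

For a power law discrepancy, Lemma~\ref{lem:identity} shows that every goal and every threshold satisfy
\begin{equation}
\label{eq:key}
(\beta-2)\Cov_\alpha(G,M)=-\Var_\alpha(G)+(\beta-1)\Cov_\alpha\big(G,(G-n)_+\big),
\qquad n=m-\eta.
\end{equation}
The two terms describe competing effects. A candidate with a smaller goal needs a larger discrepancy to be selected, and a power law overshoots a larger requirement by more. This gives the negative term. A candidate with $G\geq n$ is selected whatever its discrepancy, and any further increase of its goal raises its measure. This gives the second term.

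\section{Formal results}
\label{sec:results}

\subsection{Bounded goal, exponential discrepancy}

With an exponential discrepancy, a strict enough selection leaves no information about the goal in the measure.

\begin{theorem}
\label{th:exp}
Let $G$ be uniform on $[0,1]$ and let $\xi$ be exponential with rate $\lambda$. If $\alpha\leq(1-e^{-\lambda})/\lambda$, then $G$ and $M$ are independent under $\Prob_\alpha$, so that $\rho_\alpha=0$, and
\[
\E_\alpha[G]=1-\frac1\lambda+\frac1{e^\lambda-1}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

The formulas of \cite{EH} follow by substituting their value $\lambda=1/(\varepsilon\sqrt{12})$. With $\varepsilon=\sigma_\xi/\sigma$, the value is $\lambda=\sqrt{12}/\varepsilon$.

\subsection{Normal distributions}

\begin{theorem}
\label{th:normal}
If $G$ and $\xi$ are normal, then $\rho_\alpha\sim\dfrac{1}{\varepsilon\sqrt{2\ln(1/\alpha)}}$ as $\alpha\to0$.
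\end{theorem}

\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

The statement in \cite{EH} has additional terms under the square root. They are $o(\ln(1/\alpha))$, so the two statements are equivalent.

\subsection{Bounded goal, power law discrepancy}

Let $G$ be uniform on $[0,1]$, and let $\xi$ be a power law discrepancy of parameters $(\beta,\eta)$. The last term of \eqref{eq:key} vanishes when $m\geq1+\eta$, so $\rho_\alpha<0$ on this whole range. The next two theorems describe its two ends.

\begin{theorem}
\label{th:bounded}
As $\alpha\to0$,
\[
\rho_\alpha\sim-\frac{\alpha^{\frac1{\beta-1}}}{(\beta-2)\varepsilon}
=-\frac{\alpha^{\frac1{\beta-1}}}{\sqrt{12}\,(\beta-2)\sigma_\xi}.
\]
\end{theorem}

\begin{theorem}
\label{th:turning}
Fix $\beta$, and choose $\alpha$ so that $m=1+\eta$. As $\varepsilon\to0$,
\[
\alpha\sim\sqrt{\frac{\beta-3}{\beta-1}}\,\sigma_\xi
\qquad\text{and}\qquad
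\rho_\alpha\to\max\left\{-\sqrt{\frac{\beta-3}{2(\beta-2)}},\,-\frac1{\beta-2}\right\}.
\]
\end{theorem}

\begin{proof}
Both theorems are read off one exact formula in Appendix~\ref{app:bounded}.
\end{proof}

In the corresponding statements of \cite{EH}, the symbol $\varepsilon$ plays the role of $\sigma_\xi$. The fraction in the estimate of $\alpha$ is inverted in their Theorem~4, but is correct in their appendix. We do not need their assumption $\beta\neq4$.

\subsection{Power law goal, power law discrepancy}
\label{sec:power}

We come to the main theorem, where both terms of \eqref{eq:key} matter.

\begin{theorem}
\label{th:main}
Let $G$ be distributed as $Z_\gamma$ with $\gamma>3$, and let $\xi$ be a power law discrepancy of parameters $(\beta,\eta)$, so that $\eta=\varepsilon s_\gamma/s_\beta$. Put $\delta=\gamma-\beta$. As $\alpha\to0$,
\[
\rho_\alpha\sim
\begin{cases}
1 & \text{if }\delta<0,\\[3pt]
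-C\,\eta^{-\frac{\gamma-1}{2}}\,\alpha^{\frac{\delta}{2(\beta-1)}} & \text{if }0<\delta<2,\ \delta\neq1,\\[5pt]
-\dfrac{D\,\alpha^{\frac1{\beta-1}}}{\varepsilon} & \text{if }\delta>2,
\end{cases}
\]
where
\[
C=\frac{\delta-1}{\gamma-2}\sqrt{\frac{(\gamma-1)(\beta-3)}{(\gamma-3)(\beta-1)}}
\qquad\text{and}\qquad
D=\frac1{\beta-2}.
\]
If $\delta=1$, then $C=0$ and $\rho_\alpha=o\big(\alpha^{\frac1{2(\beta-1)}}\big)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The powers of $\alpha$ and $\varepsilon$ are those of \cite{EH}. The statement printed there needs three corrections.
\begin{enumerate}
\item Our $C$ is the same number as theirs, because
\[
(\beta-2)\left(\frac{\gamma-1}{\gamma-2}\,\frac{\beta-1}{\beta-2}-\frac{\gamma-1}{\gamma-3}\right)=\frac{(\gamma-1)(\delta-1)}{(\gamma-2)(\gamma-3)}.
\]
They state that $C>0$, but check it only for $\delta>1$. For $0<\delta<1$ we have $C<0$, and the correlation is eventually \emph{positive}.
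\item Their second case has $\varepsilon$ in place of $\eta$. This omits the factor $(s_\beta/s_\gamma)^{(\gamma-1)/2}$, which depends only on $\beta$ and $\gamma$.
\item Their expression for $D$ must be replaced by $1/(\beta-2)$. The third case then coincides with Theorem~\ref{th:bounded}.
\end{enumerate}

The values $\delta=0$ and $\delta=2$ are left out in \cite{EH}, and the formula degenerates at $\delta=1$. The same two lemmas handle these cases.

\begin{proposition}
\label{prop:boundary}
In the setting of Theorem~\ref{th:main}, put $\kappa=\eta^{1-\beta}$ and let $\alpha\to0$.
\begin{enumerate}
\item[(a)] If $\delta=0$, then $\rho_\alpha\to\big(1+(\beta-2)^2/\kappa\big)^{-1/2}$.
\item[(b)] If $\delta=1$, then $m\sim\eta\,\alpha^{-1/(\beta-1)}$ and
\[
m^{3/2}\rho_\alpha\to K\sqrt{\frac{(\beta-2)(\beta-3)}{\beta(\beta-1)\kappa}},
\qquad\text{where}\quad
K=\frac{\beta(1+\kappa)(\beta+\kappa)}{(\beta-1)^2}-\frac{\beta(1+\kappa\eta)}{\beta-2}.
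\]
\item[(c)] If $\delta=2$, then $\displaystyle\rho_\alpha\sim-\frac{1+\beta\kappa}{\sqrt{1+\beta^2\kappa}}\cdot\frac{\alpha^{\frac1{\beta-1}}}{(\beta-2)\varepsilon}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

The correlation is thus eventually positive for all $\delta<1$, and eventually negative for all $\delta>1$. At $\delta=1$ its sign depends on the noise level, since $K$ is positive for small $\eta$ and negative for large $\eta$.

\subsection{Worst-case Goodhart's law}
\label{sec:worst}

Without independence, even a small and unbiased discrepancy can make selection arbitrarily harmful.

\begin{theorem}
\label{th:worst}
For every $\varepsilon>0$, there is a pair $(G,\xi)$ with $\Var(G)=1$, $\E[\xi\mid G]=0$ and $\Var(\xi\mid G)=\varepsilon^2$, such that $\E_\alpha[G]\to-\infty$ as $\alpha\to0$. One can moreover have $\rho_\alpha=-1$ for all small $\alpha$.
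\end{theorem}

\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

\section{Remarks and future works}
\label{sec:remarks}

{\bf Consequences for alignment.} A discrepancy with a heavier tail than the goal does not always produce a strong Goodhart's law. For $\delta>0$, estimate \eqref{eq:two} below gives
\[
\E_\alpha[G]\sim\E[G]\,\big(1+\eta^{1-\beta}m^{1-\delta}\big).
\]
When $0<\delta<1$, the expected goal therefore tends to infinity while the correlation tends to zero from above. This is the \emph{benign} regime of \cite{ME}. When $\delta>1$, the whole benefit of selection is eventually lost, in agreement with \cite{KTG}. The sign of the correlation and the behavior of the expected goal thus change at the same exponent.

{\bf Beyond exact power laws.} Identity \eqref{eq:key} holds for any goal of finite variance, but it uses the exact scale invariance of the discrepancy. We leave open which regularly varying discrepancies lead to the same asymptotics.

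\section{Conclusion}
\label{sec:conclusion}

For a power law discrepancy, the covariance of the goal and the measure after selection is given by an exact two-term identity. The strong Goodhart's law of \cite{EH} follows by comparing the two terms at leading order. For a power law goal, the negative term prevails when the exponent of the goal exceeds that of the discrepancy by more than one.

\appendix

\section{General facts}
\label{app:general}

\begin{lemma}
\label{lem:identity}
Let $\xi$ be a power law discrepancy of parameters $(\beta,\eta)$, and put $T=\max(m-G,\eta)$. Then $\Prob[M\geq m\mid G]=(\eta/T)^{\beta-1}$. Under $\Prob_\alpha$, the ratio $Z=\xi/T$ is distributed as $Z_\beta$ and is independent of $G$. Moreover, identity \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
Since $\xi\geq\eta$, the event $M\geq m$ is the event $Z\geq1$. For $z\geq1$, we have $\Prob[Z\geq z\mid G]=(\eta/T)^{\beta-1}z^{1-\beta}$. This product form proves the first two claims. Now $M=G+TZ$ and $T=m-G+(G-n)_+$, so
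\[
(\beta-2)\,\E_\alpha[M\mid G]=(\beta-2)G+(\beta-1)T=(\beta-1)m-G+(\beta-1)(G-n)_+.
\]
Taking the covariance with $G$ gives \eqref{eq:key}.
\end{proof}

\begin{lemma}
\label{lem:convolution}
Let $f,h\geq0$ be integrable on $(0,\infty)$, each equal to a positive multiple of a power of $x$ for large $x$. Then $(f*h)(t)\sim f(t)\int h+h(t)\int f$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Write $(f*h)(t)=\int_0^{t/2}f(t-x)h(x)\,dx+\int_0^{t/2}h(t-x)f(x)\,dx$, and let $f$ decay as $x^{-r}$. For large $t$ and $x\leq t/2$, the ratio $f(t-x)/f(t)=(1-x/t)^{-r}$ is at most $2^r$, and it tends to $1$ for each fixed $x$. By dominated convergence, the first integral is asymptotic to $f(t)\int h$. The second is symmetric.
\end{proof}

\section{Bounded goal, exponential noise}
\label{app:exp}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
For $t\geq1$, we have $\Prob[M\geq t\mid G]=e^{\lambda G}e^{-\lambda t}$. In particular $\Prob[M\geq1]=(1-e^{-\lambda})/\lambda\geq\alpha$, so $m\geq1$. The product form then shows that, under $\Prob_\alpha$, the goal is independent of $M$ and has density $\lambda e^{\lambda g}/(e^\lambda-1)$ on $[0,1]$. The mean of this density is $e^\lambda/(e^\lambda-1)-1/\lambda$.
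\end{proof}

\section{Normal distribution}
\label{app:normal}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
We may assume that $G$ and $\xi$ are centered and that $\sigma=1$. The variables $Y=M/\sqrt{1+\varepsilon^2}$ and $Y'=(\varepsilon G-\xi/\varepsilon)/\sqrt{1+\varepsilon^2}$ are independent standard normals, and $G=(Y+\varepsilon Y')/\sqrt{1+\varepsilon^2}$. Selection is the event $Y\geq y$, with $y=m/\sqrt{1+\varepsilon^2}$. It does not involve $Y'$, so
\[
\rho_\alpha=\big(1+\varepsilon^2/\Var_\alpha(Y)\big)^{-1/2}.
\]
Under $\Prob_\alpha$, the variable $y(Y-y)$ has density
\[
\frac{e^{-y^2/2}}{\alpha y\sqrt{2\pi}}\;e^{-u-u^2/(2y^2)},\qquad u\geq0.
\]
As $y\to\infty$, the second factor increases to $e^{-u}$. By monotone convergence, the first factor tends to $1$ and the moments tend to those of a standard exponential. Hence $y^2\sim2\ln(1/\alpha)$ and $y^2\Var_\alpha(Y)\to1$. So $\rho_\alpha\sim1/(\varepsilon y)$, as claimed.
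\end{proof}

\section{Bounded goal, power law noise}
\label{app:bounded}

Let $m\geq1+\eta$. In Lemma~\ref{lem:identity} we then have $T=m-G$ and $M=m+T(Z-1)$, with $T$ and $Z$ independent under $\Prob_\alpha$. By \eqref{eq:moments},
\[
\Cov_\alpha(G,M)=-\frac{\Var_\alpha(T)}{\beta-2},\qquad
\Var_\alpha(M)=\frac{\Var_\alpha(T)}{(\beta-2)^2}+s_\beta^2\,\E_\alpha[T^2].
\]
Since $\Var_\alpha(G)=\Var_\alpha(T)$ and $(\beta-2)^2s_\beta^2=\frac{\beta-1}{\beta-3}$, we obtain the exact formula
\begin{equation}
\label{eq:exact}
\rho_\alpha=-\left(1+\frac{\beta-1}{\beta-3}\,R\right)^{-1/2},\qquad R=\frac{\E_\alpha[T^2]}{\Var_\alpha(T)}.
\end{equation}
By Lemma~\ref{lem:identity} again, the density of $T$ under $\Prob_\alpha$ is $(\eta/t)^{\beta-1}/\alpha$ on $[m-1,m]$.

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
As $m\to\infty$, the ratio of the extreme values of this density tends to $1$. Hence $\alpha\sim(\eta/m)^{\beta-1}$, $\Var_\alpha(T)\to\sigma^2=1/12$ and $R\sim m^2/\sigma^2$. So \eqref{eq:exact} gives $\rho_\alpha\sim-\sigma/((\beta-2)s_\beta m)$. Finally $s_\beta m\sim\varepsilon\sigma\,\alpha^{-1/(\beta-1)}$, because $\eta s_\beta=\varepsilon\sigma$.
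\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:turning}]
Here $T/\eta$ has density $(\eta/\alpha)\,u^{1-\beta}$ on $[1,1+1/\eta]$, and $\eta\to0$. Integrating gives $\alpha\sim\eta/(\beta-2)=\sqrt{(\beta-3)/(\beta-1)}\,\sigma_\xi$. By monotone convergence, the first two moments of $T/\eta$ tend to those of $Z_{\beta-1}$, whose mean is finite. If $\beta\leq4$, its second moment is infinite, so $R\to1$. If $\beta>4$, then $R\to(\beta-3)^2$ by \eqref{eq:moments}. In both cases $R\to\max\{1,(\beta-3)^2\}$. The expression for $\rho_\alpha$ in \eqref{eq:exact} increases with $R$, and its values at $1$ and $(\beta-3)^2$ are the two numbers in the theorem.
\end{proof}

\section{Power laws}
\label{app:power}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

{\bf Leading-order moments.} Let $k\in\{0,1,2\}$. Apply Lemma~\ref{lem:convolution} to $g^kp^G(g)$ and $p^\xi$, and integrate over $[m,\infty)$. This gives
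\begin{equation}
\label{eq:first}
\alpha\,\E_\alpha[G^k]\sim\E[G^k]\,\big(m^{k+1-\gamma}+(\eta/m)^{\beta-1}\big).
\end{equation}
For $k=0$, the lemma also shows that the density of $M$ is asymptotic to a multiple of $t^{-\theta}$, where $\theta=\min(\beta,\gamma)$. The first two moments of $M/m$ under $\Prob_\alpha$ therefore tend to those of $Z_\theta$, and
\begin{equation}
\label{eq:varM}
\Var_\alpha(M)\sim s_\theta^2\,m^2.
\end{equation}

{\bf The case $\delta<0$.} Here $\alpha\sim m^{1-\gamma}$. Exchanging the roles of $G$ and $\xi$ in the derivation of \eqref{eq:first} gives $\alpha\,\E_\alpha[\xi^2]=O(m^{3-\beta}+m^{1-\gamma})=o(\alpha m^2)$. So $\Var_\alpha(M-G)=o(\Var_\alpha(M))$. By the Cauchy--Schwarz inequality, $\Cov_\alpha(G,M)$ and $\Var_\alpha(G)$ are both asymptotic to $\Var_\alpha(M)$, and $\rho_\alpha\to1$.

\medskip
{\bf The case $\delta>0$.} Here $\alpha\sim(\eta/m)^{\beta-1}$. Put
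\[
w=m^{3-\gamma}/\alpha\sim\eta^{1-\beta}m^{2-\delta}.
\]
Then \eqref{eq:first} reads
\begin{equation}
\label{eq:two}
\E_\alpha[G]\sim\E[G]\,(1+w/m),\qquad \E_\alpha[G^2]\sim\E[G^2]\,(1+w).
\end{equation}
As $w=o(m^2)$, we have $\E_\alpha[G]=o(m)$ and $\E_\alpha[G]^2=\E[G]^2+o(1+w)$. Since $\E[G^2]=(\gamma-2)^2\sigma^2$, it follows that
\begin{equation}
\label{eq:varG}
\Var_\alpha(G)=\sigma^2\big(1+(\gamma-2)^2w\big)+o(1+w).
\end{equation}

The last term of \eqref{eq:key} is explicit. Take $m$ large enough that $n=m-\eta\geq1$. The event $G\geq n$ implies $M\geq m$, so its probability under $\Prob_\alpha$ is $q=n^{1-\gamma}/\alpha$. Given this event, $G$ is distributed as $nZ_\gamma$. By \eqref{eq:moments},
\begin{equation}
\label{eq:kink}
\Cov_\alpha\big(G,(G-n)_+\big)=qn^2(\gamma-2)\sigma^2-\frac{qn\,\E_\alpha[G]}{\gamma-2}.
\end{equation}
This equals $(\gamma-2)\sigma^2w+o(w)$, because $qn^2\sim w$ and $\E_\alpha[G]=o(n)$. Inserting it and \eqref{eq:varG} in \eqref{eq:key}, and using $(\gamma-2)-(\beta-1)=\delta-1$, we find
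\[
(\beta-2)\Cov_\alpha(G,M)=-\sigma^2\big(1+(\delta-1)(\gamma-2)w\big)+o(1+w).
\]
With \eqref{eq:varM} and \eqref{eq:varG}, this gives a single formula for all $\delta>0$:
\begin{equation}
\label{eq:master}
\rho_\alpha=-\frac{\sigma}{(\beta-2)s_\beta\,m}\cdot\frac{1+(\delta-1)(\gamma-2)w+o(1+w)}{\sqrt{1+(\gamma-2)^2w}}.
\end{equation}

It remains to substitute $m\sim\eta\,\alpha^{-1/(\beta-1)}$. Since $\eta s_\beta=\varepsilon\sigma$, the first fraction is asymptotic to $D\alpha^{1/(\beta-1)}/\varepsilon$. If $\delta>2$, then $w\to0$ and the second fraction tends to $1$, which proves the third case. If $0<\delta<2$, then $w\to\infty$ and the second fraction is $(\delta-1+o(1))\sqrt w$. As $\sigma=s_\gamma$, we have $\frac{(\delta-1)\sigma}{(\beta-2)s_\beta}=C$, and therefore
\[
\rho_\alpha=-(C+o(1))\,\frac{\sqrt w}{m},\qquad\text{where}\quad
\frac{\sqrt w}{m}=\sqrt{\frac{m^{1-\gamma}}{\alpha}}\sim\eta^{-\frac{\gamma-1}2}\alpha^{\frac{\delta}{2(\beta-1)}}.
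\]
This proves the second case and the claim for $\delta=1$. \qed

\subsection{Proof of Proposition~\ref{prop:boundary}}
\label{app:boundary}

We keep the notation above. The derivation of \eqref{eq:kink} is valid for every $\delta$.

\medskip
(a) Let $\gamma=\beta$. By \eqref{eq:first}, we have $q\to q_0=\kappa/(1+\kappa)$ and $\E_\alpha[G^k]/m^k\to q_0\E[G^k]$ for $k=1,2$. Note that $\E[G]=(\beta-2)(\beta-3)\sigma^2$ and $\E[G]^2=(\beta-1)(\beta-3)\sigma^2$. With \eqref{eq:kink}, this gives
\begin{align*}
\Var_\alpha(G)/m^2&\to q_0\sigma^2\big((\beta-2)^2-q_0(\beta-1)(\beta-3)\big),\\
\Cov_\alpha\big(G,(G-n)_+\big)/m^2&\to q_0\sigma^2\big((\beta-2)-q_0(\beta-3)\big).
\end{align*}
Hence $\Cov_\alpha(G,M)/m^2\to q_0\sigma^2>0$ by \eqref{eq:key}, while $\Var_\alpha(M)/m^2\to\sigma^2$ by \eqref{eq:varM}. So
\[
\rho_\alpha^{-2}\to(\beta-2)^2/q_0-(\beta-1)(\beta-3)=1+(\beta-2)^2/\kappa.
\]

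(b) Let $\gamma=\beta+1$. Multiplied by $\beta-1=\gamma-2$, the first term on the right of \eqref{eq:kink} becomes $qn^2\E[G^2]=\E_\alpha[G^2\mathbf 1_{G\geq n}]$. Identity \eqref{eq:key} thus reduces to
\[
(\beta-2)\Cov_\alpha(G,M)=\E_\alpha[G]\,\big(\E_\alpha[G]-qn\big)-\E_\alpha[G^2\mathbf 1_{G<n}].
\]
We have $qn\to\kappa$, and $\E_\alpha[G]\to\beta(1+\kappa)/(\beta-1)$ by \eqref{eq:two}. The product therefore tends to $\beta(1+\kappa)(\beta+\kappa)/(\beta-1)^2$.

By Lemma~\ref{lem:identity}, the last expectation equals $(f*h)(m)/\alpha$, where $f(g)=\beta g^{1-\beta}\mathbf 1_{g\geq1}$ and $h(x)=(\eta/x)^{\beta-1}\mathbf 1_{x>\eta}$. Here
\[
f(m)\sim\beta\kappa\alpha,\qquad h(m)\sim\alpha,\qquad \int f=\frac{\beta}{\beta-2},\qquad \int h=\frac{\eta}{\beta-2}.
\]
By Lemma~\ref{lem:convolution}, this expectation tends to $\beta(1+\kappa\eta)/(\beta-2)$. So $(\beta-2)\Cov_\alpha(G,M)\to K$. The claim follows, since $\Var_\alpha(G)\sim\beta\kappa m/(\beta-2)$ by \eqref{eq:varG} and $\Var_\alpha(M)\sim s_\beta^2m^2$ by \eqref{eq:varM}.

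\medskip
(c) Let $\gamma=\beta+2$. Then $w\to\kappa$, and \eqref{eq:master} gives the claim. \qed

\section{Worst-case Goodhart}
\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
Let $-G$ be exponential with rate $1$, so that $\Var(G)=1$, and put $L=1-2G\geq1$. Given $G$, let
\[
\xi=
\begin{cases}
L & \text{with probability }\varepsilon^2/(\varepsilon^2+L^2),\\
-\varepsilon^2/L & \text{with probability }L^2/(\varepsilon^2+L^2).
\end{cases}
\]
This conditional law has mean $0$ and variance $\varepsilon^2$. In each case $\xi$ and $M$ are nonconstant rational functions of $G$, so both have densities. In the first case $M=1-G$, which is unbounded above, and in the second $M<0$. For all small $\alpha$ we thus have $m>0$, and $G=1-M$ on the event $M\geq m$. Hence $\rho_\alpha=-1$ and $\E_\alpha[G]\leq1-m\to-\infty$.
\end{proof}

\end{document}
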